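\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\by}{\bar y}

\begin{document}

\title{The ellipsoid method at its best}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how fast the ellipsoid method can be when its cuts are chosen as well as possible. With
minimum-volume updates, no sequence of valid cuts reduces the logarithm of the volume, in the long
run, more than about four times as fast as central cuts. Every nondegenerate linear program in $n$
variables needs at least $\frac25 n(n-1)\ln(1/\epsilon)-O(1)$ iterations before the ellipsoid
certifies accuracy $\epsilon$, about a fifth of the worst-case bound. For Todd's coordinate-descent
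methods, with decrease steps and perfect lower bounds, we give a system on which every selection
rule needs $\Omega(n^2)$ iterations. With arbitrary step lengths that keep the mean radius within twice
its initial value, it still needs $\Omega(n^{3/2})$, and this exponent is best possible. Finally,
replacing $n$ by $\sqrt{2n+4}$ in the textbook formulae lowers the exponent from $2$ to $3/2$ on
infeasible systems of $n+1$ inequalities.
\end{abstract}

\section{Introduction}\label{sec:intro}

The ellipsoid method of Yudin and Nemirovski \cite{yn} and Shor \cite{shor} became famous when
Khachiyan \cite{kha} showed that it solves linear programs in polynomial time. Started from a ball
of radius $R$ in $\R^n$, it finds a point of a convex subset containing a ball of radius $r$ within
$2n^2\ln(R/r)$ iterations. It soon acquired a reputation for needing nearly that many on easy
problems as well as hard ones; see, for instance, the remarks in Bubeck \cite{bub}.

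For central cuts this is no surprise, since the volume then falls by a fixed ratio. But a violated
inequality usually removes more than half of the ellipsoid, and it is natural to look for the deepest
cut available. Deep cuts were introduced by Shor and Gershovich \cite{sg}, and were developed for
convex programming by Frenk, Gromicho, and Zhang \cite{fgz} and Beck and Sabach \cite{bs}, among
others. The early work, including the possibility of slow convergence with deep cuts, is surveyed by
Bland, Goldfarb, and Todd \cite{bgt}. An adversarial oracle can of course refuse to supply deep cuts.
This does not explain why they help so little when the inequalities are given explicitly and the choice
is ours.

Todd \cite{todd} recently returned to the question. In the representation of Burrell and Todd
\cite{bt}, the method is coordinate descent on the volume, with one weight for each inequality. He
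added steps that decrease a weight, and strengthened the lower bounds on the constraint functions.
In his experiments the number of iterations grew like a power of the dimension between $1.7$ and $1.8$,
and he concluded that methods changing one weight at a time are far from the linear growth needed to
be competitive. Linear growth is attained by other cutting-plane methods, such as that of Vaidya
\cite{vai}, even with $O(n^2)$ work per iteration (Jiang, Lee, Song, and Wong \cite{jlsw}; Obozov and
Gasnikov \cite{og}). Hence oracle lower bounds cannot account for Todd's findings, and they leave
open whether a better rule for choosing the inequality would rescue the ellipsoid method.

In this paper we prove that no rule does. All our lower bounds allow the rule complete knowledge of the
problem and unlimited computation. For the classical method with minimum-volume updates we show that,
if a point $y^*$ of the initial ball $E_0=\{y:\|y\|\le R\}$ satisfies all the cuts, then
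\[
\vol(E_k)\ \ge\ \left(1-\frac{\|y^*\|^2}{R^2}\right)^{n}\left(\frac{n-1}{n+1}\right)^{k}\vol(E_0).
\]
We then show that every bounded system with normals in general position requires
$\frac25n(n-1)\ln R-O(1)$ iterations from an infeasible start, with a similar bound for every
nondegenerate linear program. As far as we know, these are the first lower bounds of order $n^2$ for
deep cuts that hold problem by problem and for all rules.

For Todd's larger class of methods we determine worst-case exponents. Even if the best possible lower
bounds are supplied free, $\Omega(n^2)$ iterations can be necessary with his step lengths, and
$\Omega(n^{3/2})$ with any step lengths that do not inflate the ellipsoid. We also show that the gap between
$2$ and $3/2$ is real, because the minimum-volume ellipsoid can be the wrong choice. A longer step gives
a larger ellipsoid now but deeper cuts later, and can save a factor of order $\sqrt n$.

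Our starting point is the unscaled quadratic function of \cite{bt}, whose value at a feasible point
never increases. Rodomanov and Nesterov \cite{rn} use this monotonicity to obtain upper bounds, and we
use it for lower bounds. Our long steps are a form of over-relaxation in the sense of Motzkin and
Schoenberg \cite{ms}; for the ellipsoid method as a variable-metric relaxation method, see Goffin
\cite{gof}.

In Section \ref{sec:step} we derive a convenient formula for a step of any length. Section
\ref{sec:vol} bounds the volume, and Section \ref{sec:every} the number of iterations. Todd's methods
are treated in Section \ref{sec:dec} and long steps in Section \ref{sec:long}. We assume exact
arithmetic and $n\ge2$ throughout.

\section{The ellipsoid representation and the length of a step}\label{sec:step}

We write an ellipsoid as
\[
E=\{y\in\R^n: Q(y)\le0\},\qquad Q(y)=(y-\by)^TH(y-\by)-f,
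\]
with $H$ positive definite and $f>0$. Its volume is proportional to $(f^n/\det H)^{1/2}$. It is
customary to scale $Q$ so that $f=1$, but we will not do so. We make frequent use of two elementary
facts:
\begin{equation}\label{eq:facts}
f\ge -Q(y)\ \mbox{ for all } y,\qquad\qquad H\succeq d\,aa^T\ \Longrightarrow\ d\,a^TH^{-1}a\le1.
\end{equation}

Consider a cut $a^Ty\le b$, with slack $s(y):=b-a^Ty$. Define
\[
\gamma:=(f\,a^TH^{-1}a)^{1/2},\qquad \alpha:=-s(\by)/\gamma,\qquad
w:=\max_{y\in E}s(y)=(1-\alpha)\gamma .
\]
Thus $\gamma$ is the semi-width of $E$ in the direction $a$, $\alpha$ is the {\em depth} of the cut,
and $w$ is the height of the cap that survives. If $\alpha\ge1$, at most one point survives and the method
stops. If $|\alpha|<1$, a {\em step} replaces $Q$ by
\begin{equation}\label{eq:step}
Q_+(y):=Q(y)+\delta\,s(y)\,(s(y)-w)
\end{equation}
for some $\delta\ge0$. The added term is nonpositive on the cap, so the new ellipsoid $E_+$ contains the
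cap. A subscript $+$ will always refer to $E_+$ and the same cut.

\begin{lemma}\label{lm:step}
As $\delta$ increases from $0$ to $\infty$, $\alpha_+$ decreases from $\alpha$ to $-1$. Moreover $w_+=w$,
\begin{equation}\label{eq:ratios}
\frac{f_+}{f}=\frac{1-\alpha^2}{1-\alpha_+^2},\qquad\mbox{and}\qquad
\frac{\det H_+}{\det H}=1+\delta\,a^TH^{-1}a=\frac{1+\alpha}{1-\alpha}\cdot\frac{1-\alpha_+}{1+\alpha_+}.
\end{equation}
\end{lemma}

\begin{proof}
Let $h:=1/(a^TH^{-1}a)=f/\gamma^2$ and $w':=(1+\alpha)\gamma$. The minimum of $Q$ on the hyperplane
$s(y)=\sigma$ is
\[
q(\sigma)=h(\sigma+\alpha\gamma)^2-f=h(\sigma-w)(\sigma+w').
\]
The step adds $\delta\sigma(\sigma-w)$, so that $q_+(\sigma)=(\sigma-w)((h+\delta)\sigma+hw')$. Hence
$h_+=h+\delta$, $w_+=w$, and $w'_+=hw'/h_+$. Since $w'/w=(1+\alpha)/(1-\alpha)$ and
$H_+=H+\delta aa^T$, this gives the first assertion and the formula for the determinant. The formula for
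$f_+$ holds because $q(0)=-f(1-\alpha^2)$ is unchanged.
\end{proof}

We can therefore specify a step by $\alpha_+$. By (\ref{eq:ratios}), the squared volume of $E_+$ is
proportional to $(1+\alpha_+)^{-(n-1)}(1-\alpha_+)^{-(n+1)}$. As $\delta$ grows, this falls until
$\alpha_+=-1/n$ and rises thereafter.

\begin{definition}
A step is {\em standard} if $\alpha_+=-1/n$, {\em short} if $\alpha_+\ge-1/n$, and {\em long} otherwise.
\end{definition}

In terms of $B:=fH^{-1}$, the step with $\alpha_+=-1/\nu$ is
\begin{equation}\label{eq:textbook}
\by_+=\by-\frac{1+\nu\alpha}{\nu+1}\,\frac{Ba}{\gamma},\qquad
B_+=\frac{\nu^2(1-\alpha^2)}{\nu^2-1}
\left(B-\frac{2(1+\nu\alpha)}{(\nu+1)(1+\alpha)}\,\frac{Baa^TB}{\gamma^2}\right).
\end{equation}
For $\nu=n$ these are the usual formulae for the ellipsoid of least volume containing the cap \cite{bgt}.
The classical deep-cut method thus takes standard steps, and in particular short ones.

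\section{Deep cuts and the volume}\label{sec:vol}

In this section and the next, $Q_0(y):=\|y\|^2-R^2$. Since the steps are affinely invariant, there is no
loss of generality in starting from a ball. Let $\omega:=(n+1)/(n-1)$.

\begin{theorem}\label{th:vol}
Let $E_1,\dots,E_k$ be obtained from $E_0$ by short steps, using arbitrary cuts. Then
\begin{equation}\label{eq:inv}
f_k^n\det H_k\le\omega^{2k}R^{2n}\qquad\mbox{and}\qquad f_k\le R^2\exp\left(\frac{k}{n^2-1}\right).
\end{equation}
If some $y^*\in E_0$ satisfies all the cuts, then
\[
\vol(E_k)\ge\left(1-\|y^*\|^2/R^2\right)^n\omega^{-k}\,\vol(E_0).
\]
\end{theorem}

\begin{proof}
By (\ref{eq:ratios}), a step multiplies $f^n\det H$ by $\chi(\alpha)/\chi(\alpha_+)$, where
\[
\chi(\alpha):=(1+\alpha)^{n+1}(1-\alpha)^{n-1}.
\]
This function increases on $(-1,1/n]$ and decreases on $[1/n,1)$. If $\alpha_+>1/n$, then, since
$\alpha\ge\alpha_+$, neither $f^n\det H$ nor $f$ increases. If $|\alpha_+|\le1/n$, the first is multiplied by
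at most $\chi(1/n)/\chi(-1/n)=\omega^2$ and the second by at most $1+1/(n^2-1)$. This proves (\ref{eq:inv}).

The point $y^*$ lies in every cap, so $Q_i(y^*)$ is nonincreasing in $i$. By (\ref{eq:facts}),
\begin{equation}\label{eq:flow}
f_k\ge-Q_k(y^*)\ge R^2-\|y^*\|^2.
\end{equation}
Finally, (\ref{eq:inv}) gives
\[
\left(\frac{\vol(E_k)}{\vol(E_0)}\right)^2=\frac{f_k^{2n}}{R^{2n}\,f_k^n\det H_k}
\ge\left(\frac{f_k}{R^2}\right)^{2n}\omega^{-2k}.\qedhere
\]
\end{proof}

A central cut reduces the logarithm of the volume by $1/(2n)+O(n^{-3})$, while $\ln\omega=2/n+O(n^{-3})$.
In the long run, then, deep cuts gain a factor of at most $4+O(n^{-2})$. This applies to surrogate cuts and
to nonlinear problems as well. The rate $\omega^{-1}$ is attained: if we take standard steps with
$y_1\ge R/n$ and $y_1\le R/n$ alternately, every cut has depth $1/n$.

The proof also shows why deep cuts are scarce. For standard steps with depths $\alpha_i$,
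(\ref{eq:ratios}) and (\ref{eq:flow}) yield
\[
\sum_{i<k}\alpha_i^2\le\frac{k}{n^2-1}-\ln\left(1-\frac{\|y^*\|^2}{R^2}\right).
\]
Each cut deeper than $1/n$ lowers $f$. As $f$ is bounded below, it must be paid for by shallower ones.

\section{Slow convergence on every nondegenerate problem}\label{sec:every}

Theorem \ref{th:vol} does not yet bound the number of iterations. The method might stop because the ellipsoid
is thin in a single direction, or because its center happens to be feasible, and for an infeasible system there
need be no point $y^*$. We now show that the ellipsoid cannot become thin in the direction of one constraint until
many constraints have been used heavily.

\subsection{The height of the caps}

Let $a_1,\dots,a_m$ be unit vectors and let $1\le p\le\min\{m,n\}$. Suppose that every matrix formed from $p$
of these vectors has least singular value at least $\mu>0$; necessarily $\mu\le1$. Fix a point $y^*$ with
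$\|y^*\|\le R/2$ and a number $\Delta>0$, and set
\begin{equation}\label{eq:K}
\rho:=\frac{4\Delta\sqrt p}{\mu},\qquad
K:=\frac25\,(n-1)\,p\,\ln\left(2^{-n/(2p)}\,\frac{\mu R}{32\,m\rho}\right).
\end{equation}
Call a cut {\em near} if its normal is some $a_j$ and $s(y^*)\ge-\Delta$. Call any other cut {\em far} if
it has a unit normal and $s(y^*)\ge2\rho$. The right-hand side of a near cut may change from one use to the next.

\begin{theorem}\label{th:cap}
Let $E_k$ be obtained from $E_0$ by $k<K$ short steps, each using a near or a far cut. Then every near or far cut
has $\max_{y\in E_k}s(y)\ge2\Delta$.
\end{theorem}

\begin{proof}
We may assume $R=1$. Since $K>0$, we have $\rho<1/32$. Let $F:=\exp(k/(n^2-1))$, so that $f_i\le F$ for
$i\le k$, and define $D$ by
\[
\rho\sqrt{FD}=\frac1{32m}.
\]
Let $d_j$ be the sum of the $\delta$'s of the near cuts with normal $a_j$ used so far, so that
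$H\succeq I+\sum_jd_ja_ja_j^T$. Call $j$ {\em heavy} if $d_j>D$.

For a set $S$ of at most $p$ indices, choose $z$ with $a_j^Tz=-3\Delta$ for $j\in S$ and
$\|z\|\le3\Delta\sqrt p/\mu=3\rho/4$, and let $y_S:=y^*+z$. Far cuts, and near cuts with index in $S$, have
$s(y_S)\ge2\Delta$. The other near cuts have $s(y_S)\ge-\rho$. We claim that
\begin{equation}\label{eq:claim}
Q_t(y_S)\le-1/2\quad\mbox{if $t\le k$ and $S$ contains all indices heavy at time $t$.}
\end{equation}

To see this, consider the steps before time $t$ that use an index $j\notin S$. By Lemma \ref{lm:step} and
(\ref{eq:facts}), each has
\[
w=(1-\alpha_+)\gamma_+\le\tfrac32\sqrt{F/(d_j+\delta)},
\]
where $d_j$ is the weight before the step. Hence
$\delta w\le3\sqrt F\,(\sqrt{d_j+\delta}-\sqrt{d_j})$. Summing over these steps,
\[
\sum\delta\rho(\rho+w)\le\rho^2D+3\rho\sqrt{FD}\le\frac1{8m}.
\]
Now $Q_0(y_S)\le(1/2+\rho)^2-1\le-5/8$. While $y_S$ lies in the current ellipsoid, a cut that it satisfies does
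not increase $Q(y_S)$, and one that it violates increases $Q(y_S)$ by at most $\delta\rho(\rho+w)$. These
increases total at most $1/8$, so by induction $Q_i(y_S)\le-1/2$ for all $i\le t$. This proves (\ref{eq:claim}).

Suppose that exactly $p$ indices are heavy at some time $t\le k$. Then $\det H_t\ge(\mu^2D)^p$. On the other hand,
$f_t\ge1/2$ by (\ref{eq:claim}), so $\det H_t\le2^n\omega^{2k}$ by (\ref{eq:inv}). Since $\ln\omega\le2/(n-1)$,
\[
\left(\frac{\mu}{32m\rho}\right)^2=\mu^2DF\le2^{n/p}\exp\left(\frac{4k}{(n-1)p}+\frac k{n^2-1}\right)
\le2^{n/p}\exp\left(\frac{5k}{(n-1)p}\right),
\]
which contradicts $k<K$. A step creates at most one heavy index, so fewer than $p$ are heavy at time $k$. Let $S$
consist of these, together with the index of the given cut if it is near. Then $y_S\in E_k$ by
(\ref{eq:claim}), and $s(y_S)\ge2\Delta$.
\end{proof}

\subsection{Linear inequalities and linear programs}

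Let $A$ be $n\times m$ and $P:=\{y:A^Ty\le u\}$. The classical method stops if the center lies in $P$. Otherwise
it chooses a violated inequality, stops if its depth is at least $1$, and else takes a standard step.

\begin{corollary}\label{co:feas}
Suppose that $m\ge n$, that any $n$ columns of $A$ are linearly independent, and that $P$ is bounded (possibly
empty) and does not contain the origin. Then, however the violated inequalities are chosen, the classical method
takes at least
\[
\tfrac25\,n(n-1)\ln R-C
\]
iterations, where $C$ depends only on $A$ and $u$.
\end{corollary}

\begin{proof}
Normalize the inequalities, and take $p=n$ and $y^*=0$. Choose $\Delta$ at least $\max_j|u_j|$ and at least $n+1$
times the largest slack of any inequality at any point of $P$. All cuts are near, so those made on $E_k$ for
$k<K$ have $w\ge2\Delta$. In particular their depths are less than $1$. After a standard step, the slack of the cut
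at the new center is $\gamma_+/n=w/(n+1)$. This is too large for the new center to lie in $P$.
\end{proof}

If $P$ has an interior point, every rule finishes within $2n^2\ln R+O(1)$ iterations. So, as $R\to\infty$, the best
and worst rules differ by a factor of at most $5n/(n-1)$.

To minimize $c^Ty$ over $P$, the method also uses cuts $c^Ty\le\zeta$, where $\zeta$ is at least the optimal value.
The ellipsoid then supplies the lower bound $\min_{y\in E_k}c^Ty$. Call the linear program {\em nondegenerate} if it
has a unique optimal solution, at which exactly $n$ inequalities are tight.

\begin{corollary}\label{co:lp}
Consider a nondegenerate linear program with optimal solution $y^*$, where $\|y^*\|\le R/2$. For every sequence of
short steps on its constraints and on objective cuts, $\min_{y\in E_k}c^Ty\ge c^Ty^*-\epsilon$ implies
\[
k\ge\tfrac25\,n(n-1)\ln(1/\epsilon)-C,
\]
where $C$ depends only on the linear program and $R$.
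\end{corollary}

\begin{proof}
Normalize the constraints. The tight normals are linearly independent, and by uniqueness $-c$ is a strictly positive
combination of them. So any $n$ of the $n+1$ vectors consisting of these normals and $c/\|c\|$ are independent. Use
these vectors in Theorem \ref{th:cap}, with $p=n$ and $\Delta=\epsilon/\|c\|$. For all small $\epsilon$ the remaining
constraints are near or far, and larger $\epsilon$ can be absorbed into $C$. Applied to the cut $c^Ty\le c^Ty^*$, the theorem
gives $\min_{y\in E_k}c^Ty\le c^Ty^*-2\epsilon$ for $k<K$.
\end{proof}

A center might be nearly optimal earlier by luck, but this lower bound would not reveal it. A stopping test based on
the volume is no faster, by Theorem \ref{th:vol}.

The dependence on $\mu$ is mild for perturbed data. Add independent $N(0,\sigma^2)$ variables to the entries of any
matrix with $m\ge n$ columns to get $A$, and let $p:=\lceil n/2\rceil$. The span of $p-1$ columns has codimension at
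least $p$, so another given column lies within $\sigma/(2m)$ of it with probability at most $(2m)^{-p}$. There are at
most $m^p$ such events. With probability at least $1-2^{-p}$ none occurs, and then the normalized columns have
$\mu\ge\sigma/(2m\sqrt p\,\max_j\|a_j\|)$. Thus $K=\Omega(n^2\ln(R/\Delta))$ as soon as $R/\Delta$ exceeds a fixed
polynomial in $m$ and $\max_j\|a_j\|/\sigma$.

\section{Decrease steps and best lower bounds}\label{sec:dec}

The methods of Todd \cite{todd} escape the arguments above in two ways. They may replace $w$ in (\ref{eq:step}) by a
smaller bound obtained from duality, and they may decrease weights, including those of the initial ellipsoid. Indeed,
he found them almost insensitive to the size of that ellipsoid. Here we show that the quadratic dependence on $n$
survives in the worst case.

\subsection{Coordinate paths}

Let $P=\{y:l\le A^Ty\le u\}$ have an interior point. Following \cite{bt}, for $d\ge0$ let
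\[
Q_d(y):=\sum_jd_j(a_j^Ty-l_j)(a_j^Ty-u_j).
\]
If $H(d):=\sum_jd_ja_ja_j^T$ is positive definite, $Q_d$ defines an ellipsoid $E(d)\supseteq P$, with
$f(d)=\max_y(-Q_d(y))$. Its {\em mean radius}, the radius of a ball of the same volume, is
\[
r(d):=\left(f(d)/\det H(d)^{1/n}\right)^{1/2}.
\]
Since $f$ is convex and $(\det H)^{1/n}$ is concave, the sublevel sets of $r$ are convex.

We call the system {\em tight} if every $l_j$ and every $u_j$ is attained on $P$. No procedure can then improve a
bound, and only $d$ changes.

\begin{definition}
A {\em coordinate path} is a sequence $d^0,\dots,d^k\ge0$, with each $H(d^i)$ positive definite, in which consecutive
vectors differ in one component. It is {\em successful} if the center of $E(d^k)$ lies in $P$, and {\em bounded} if
$r(d^i)\le2r(d^0)$ for all $i$. A step of the path is {\em short} if $r$ is nonincreasing along the whole segment from
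$d^i$ to $d^{i+1}$. It is a {\em drop step} if it sets a weight to zero and $r(d^{i+1})\le r(d^i)$.
\end{definition}

Short steps may increase or decrease a weight, and they include exact line searches. On a tight system, each iteration
of the improved standard and oblivious algorithms of \cite{todd} is a short step or a drop step. (These algorithms also
rescale $d$, which does not change $E(d)$. If the two sides of a constraint are listed separately, we add their weights.)
Some restriction like boundedness is needed for a lower bound, since any weight vector can be reached in $O(m)$ steps.

\begin{theorem}\label{th:coord}
There is an absolute constant $c>0$ with the following property. For every large $N$ there are a tight system of $n+2$
two-sided inequalities in $n=3N-2$ variables and a vector $d^0$ such that
\begin{itemize}
\item[(a)] every successful bounded coordinate path from $d^0$ has at least $cn^{3/2}$ steps; and
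\item[(b)] every successful path of short steps and drop steps from $d^0$ has at least $cn^2$ steps.
\end{itemize}
The set $P$ contains a ball of radius $1/(2N)$, and $E(d^0)$ has diameter $O(\sqrt N)$.
\end{theorem}

\subsection{A hard system}

Partition $\{1,\dots,3N\}$ into sets $I_0,I_1,I_2$ of size $N$, and identify $\R^n$ isometrically with
\[
L:=\Big\{s\in\R^{3N}:\ \frac4N\sum_{j\in I_0}s_j+\sum_{j\in I_1}s_j=1,\quad\sum_{j\in I_2}s_j=1\Big\}.
\]
The inequalities are $0\le s_j\le1$, so that $-Q_d(s)=\sum_jd_js_j(1-s_j)$. The system is tight for $N\ge4$. The point
with components $1/8$, $1/(2N)$, and $1/N$ on the three sets is the center of a ball of radius $1/(2N)$ in $P$. Let
$d^0$ have components $1/N$, $\kappa$, and $1$ on the three sets, where $\kappa:=10^{-24}$. (We make no attempt to
obtain good constants.)

The inequalities in $I_1$ jointly force the average of the $s_j$ over $I_0$ to be at most $1/4$, but they start with too
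little weight to make the center comply. We will see that their weights can only rise together, by small amounts. The
set $I_2$ prevents us from getting the same effect by quickly lowering all the other weights.

\begin{proof}[Proof of Theorem \ref{th:coord}]
Below, $c$ and $C$ denote positive absolute constants, and $N$ is large. Let $\bar d_i$ be the average of $d$ over $I_i$.
Call $d$ {\em early} if
\[
r(d)\le2r(d^0),\qquad|\bar d_1-\kappa|\le\kappa/2,\qquad|\bar d_2-1|\le\kappa/2.
\]

{\em The center.} The center $s$ of $E(d)$ minimizes $Q_d$ on $L$. So there are multipliers $t_1,t_2$ with
\begin{equation}\label{eq:kkt}
d_j(1-2s_j)=4t_1/N\ \ (j\in I_0),\qquad d_j(1-2s_j)=t_i\ \ (j\in I_i,\ i=1,2).
\end{equation}
The equations of $L$ force $s_j<1/2$ for some $j\in I_0\cup I_1$ and for some $j\in I_2$, so $t_1,t_2\ge0$. Multiplying
(\ref{eq:kkt}) by $s_j$ and summing gives $f=\sum_jd_js_j^2+t_1+t_2$. Also $d_j\le4f$, as we see by evaluating $Q_d$ at a
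point of $P$ whose $j$th component is $1/2$. Hence, for $i=1,2$,
\begin{equation}\label{eq:conc}
\sum_{j\in I_i}(d_j-\bar d_i)^2\le\sum_{j\in I_i}(d_j-t_i)^2=4\sum_{j\in I_i}d_j\cdot d_js_j^2\le16f^2.
\end{equation}

{\em The volume.} On $L$ we have
\[
-Q_{d^0}(s)\le1+\kappa+\frac1N\sum_{j\in I_0}\big((1-4\kappa)s_j-s_j^2\big)\le2,
\]
so $f(d^0)\le2$. Since $H(d^0)\succeq I/N$, this gives the bound on the diameter. The matrix $H(d)$ is the restriction of
$\mathrm{Diag}(d)$ to a subspace of codimension two. By interlacing, its determinant lies between the product of the $n$
smallest weights and that of the $n$ largest. Let $G(d):=(N/\kappa)^N\det H(d)$. Then $G(d^0)\ge1$, while
$\det H(d)\le(N/\kappa)^2\prod_j(d_j+\kappa/N)$. For early $d$, the bound on $r(d)$ and the arithmetic-geometric mean
inequality on $I_1$ and on $I_2$ therefore give
\begin{equation}\label{eq:G}
(f/8)^n\le G(d)\le(N/\kappa)^2\,4^N\prod_{j\in I_0}(Nd_j+\kappa).
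\end{equation}
Evaluating $Q_d$ at the point with components $1/4$, $0$, and $1/N$ shows that
\[
f\ge\frac3{16}\sum_{j\in I_0}d_j+\Big(1-\frac1N\Big)\bar d_2.
\]
Thus $f\ge1/2$, and the factors $Nd_j+\kappa$ in (\ref{eq:G}) have average at most $6f$. It follows that
$(f/8)^{3N-2}\le(N/\kappa)^2(24f)^N$. As $8^3\cdot24<120^2$, we conclude that
\begin{equation}\label{eq:fG}
1/2\le f(d)\le120\quad\mbox{and}\quad G(d)\le C^N\qquad\mbox{for all early }d.
\end{equation}

{\em Early centers are infeasible.} Suppose $d$ is early and its center $s$ lies in $P$. Then $s\ge0$ and
$\sum_{I_0}s_j\le N/4$, so the set $J:=\{j\in I_0:s_j\le3/8\}$ has at least $N/3$ elements. By (\ref{eq:kkt}),
$t_1\le\bar d_1\le3\kappa/2$, and $Nd_j\le16t_1\le24\kappa$ for $j\in J$. Divide the factors indexed by $J$ by $\kappa$ and
apply the arithmetic-geometric mean inequality to get
\[
\prod_{j\in I_0}(Nd_j+\kappa)\le\kappa^{N/3}(6f+25)^N\le(745\,\kappa^{1/3})^N.
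\]
Now (\ref{eq:G}) and $f\ge1/2$ yield $1\le(N/\kappa)^2(16^3\cdot4\cdot745\cdot10^{-8})^N$, which is false for large $N$.

Hence a successful bounded path must leave the closed convex set of early vectors. (The paths in (b) are bounded.) Stop it
at the first step that does so, and shorten that step so that it ends on the boundary of the set. All its vectors are now
early, and for $i=1$ or $i=2$ the average $\bar d_i$ has changed by $\kappa/2$.

{\em Part (a).} Two vectors at most $N/2$ steps apart agree in at least $N/2$ components of $I_i$. By (\ref{eq:conc}),
(\ref{eq:fG}), and the triangle inequality on these components, their averages differ by at most $960/\sqrt{N/2}$. So at
least $c\sqrt N$ blocks of $\lfloor N/2\rfloor$ steps are needed.

{\em Part (b).} For early $d$ and $i=1,2$, (\ref{eq:conc}) gives $t_i\ge\bar d_i-480/\sqrt N\ge\kappa/4$. For $j\in I_i$ we
have $t_i\le d_j+2\sqrt{d_jf}\le4\sqrt{d_jf}$ by (\ref{eq:kkt}). Therefore
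\begin{equation}\label{eq:stiff}
c\le d_j\le480\quad\mbox{and}\quad1-2s_j=t_i/d_j\ge c\qquad(j\in I_1\cup I_2).
\end{equation}
In particular, every step on such an index, except possibly the last, is short.

Consider a short step on $j\in I_i$, $i=1,2$, from $d$ to $d'$. Let $\delta:=d_j-d'_j$, and let primes refer to $E(d')$.
Choose another index $h\in I_i$, and let $e_j,e_h$ be unit coordinate vectors. For every $\theta$,
\[
f\ge-Q_d\big(s'+\theta(e_j-e_h)\big)=f'+\delta s_j'(1-s_j')+\theta\delta(1-2s_j')-\theta^2(d_j+d_h).
\]
Maximizing over $\theta$ and using (\ref{eq:stiff}), we find $f\ge f'+\delta s_j'(1-s_j')+c\delta^2$. Next write
$\det H/\det H'=1+nx$, where $x:=\delta\,a_j^T(H')^{-1}a_j/n$. By (\ref{eq:facts}) and (\ref{eq:stiff}), $|x|\le C/n$.

Let $g:=n\ln f-\ln\det H=2n\ln r$. Since the step is short, the derivative of $g$ at $d'$ in the direction $d-d'$ is
nonnegative. As $\partial f/\partial d_j=s_j(1-s_j)$, this says that $\delta s_j'(1-s_j')/f'\ge x$. Using
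$1+nx\le(1+x)^n$ and $|\delta|\le480$, we obtain
\[
g(d)-g(d')\ge n\ln(1+x+c\delta^2)-n\ln(1+x)\ge c'n\delta^2
\]
for an absolute constant $c'>0$. No step increases $g$, and by (\ref{eq:fG}) its total decrease is at most $CN$. Hence the
steps on $I_1\cup I_2$ satisfy $\sum\delta^2\le C$, the last one contributing at most $480^2$. They also satisfy
$\sum|\delta|\ge\kappa N/2$. By the Cauchy-Schwarz inequality there are at least $cN^2$ of them.
\end{proof}

\subsection{The exponent $3/2$ is exact}

The exponent in (b) matches the usual upper bound. We now show that, for $m=O(n)$, part (a) cannot be improved by more than
a logarithm on any tight system.

\begin{proposition}\label{pr:path}
For every tight system and every $d^0\ge0$ with $H(d^0)$ positive definite, there is a successful bounded coordinate path
from $d^0$ with $O(m\sqrt n\ln n)$ steps.
\end{proposition}

\begin{proof}
Let $v_j:=(u_j-l_j)/2$. By tightness, $v_j$ is at most the semi-width of $E(d)$ in the direction $a_j$. Thus, for
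$0\le d'\le d$ and all $y$,
\begin{equation}\label{eq:nf}
-Q_{d'}(y)\le\sum_jd_jv_j^2\le f(d)\sum_jd_ja_j^TH(d)^{-1}a_j=nf(d).
\end{equation}
So the vectors with $f(d)\le1$ form a bounded set, and some $d^*$ minimizes $r$. The center $y^*$ of $E(d^*)$ is feasible,
since increasing the weight of a violated inequality would decrease $f$ and increase $\det H$. Scale so that
$f(d^0)=f(d^*)=1$. The path has three phases, and in each we change one component at a time.

First move to $d^0+d^*/n$. On the way $f\le2$ by (\ref{eq:nf}), and $H\succeq H(d^0)$.

Next move repeatedly from $d^0+\theta d^*$ to $d^0+(1+n^{-1/2})\theta d^*$, until $\theta\ge n$. The intermediate vectors
are $d^0+\theta d^*+d'$ with $0\le d'\le\theta d^*/\sqrt n$. Let $q_j(y):=(a_j^Ty-l_j)(u_j-a_j^Ty)$ and
$\xi^2:=(y-y^*)^TH(d^*)(y-y^*)$. Since $y^*\in P$, we have $q_j(y)\le q_j(y^*)+2v_j|a_j^T(y-y^*)|$, and the right-hand side
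is nonnegative. By (\ref{eq:nf}) and the Cauchy-Schwarz inequality,
\[
-Q_{\theta d^*+d'}(y)\le\theta(1-\xi^2)+\frac\theta{\sqrt n}\,(1+2\sqrt n\,\xi)\le3\theta.
\]
Hence $f\le1+3\theta$. By Minkowski's determinant inequality and the choice of $d^*$,
$\det H^{1/n}\ge(1+\theta)\det H(d^0)^{1/n}$.

Finally remove $d^0$. Now $f\le n+\theta\le2\theta$ by (\ref{eq:nf}), and $H\succeq\theta H(d^*)$. In all three phases
$r^2\le3r(d^0)^2$, and the path ends at a multiple of $d^*$.
\end{proof}

\section{Long steps}\label{sec:long}

Proposition \ref{pr:path} is an existence statement, since its path uses $d^*$. In this section we show that a simple
implementable rule can also reach the exponent $3/2$, with no decrease steps and no dual bounds. The {\em long-step method}
chooses the deepest cut and applies (\ref{eq:textbook}) with
\[
\nu:=\sqrt{2n+4}
\]
in place of $n$. (These steps are long for $n\ge4$. The oblivious algorithm of Lamperski, Freund, and Todd \cite{lft} moves
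in the opposite direction, replacing $n$ by $m$.)

We consider $m=n+1$ inequalities that are infeasible, and whose normals are in general position. By the Farkas lemma, we can
scale them so that their slacks satisfy $\sum_js_j(y)=-\tau$ for all $y$, where $\tau>0$. We start from
\[
Q_0(y):=\sum_js_j(y)^2-R^2,\qquad R\ge\tau.
\]
Any ball is contained in such an ellipsoid for large enough $R$. In coordinates where $E_0$ is a ball, the normals form a
regular simplex. So Theorem \ref{th:cap} applies with $p=n$ and $\mu^2=1/n$, and short steps need
$\frac25n(n-1)\ln(R/\tau)-O(n^2\ln n)$ iterations under every rule.

\begin{theorem}\label{th:long}
On such a system, the long-step method has $\vol(E_k)\le2^ne^{-k/\nu}\vol(E_0)$, and it finds a cut of depth at least $1$
within $O(n^{3/2}\ln(nR/\tau))$ iterations.
\end{theorem}

\begin{proof}
By (\ref{eq:step}), we always have $Q=\sum_j(d_js_j^2-\lambda_js_j)-R^2$ with $d_j\ge1$ and $\lambda_j\ge0$. A step on $j$
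adds $\delta$ to $d_j$ and $\delta w$ to $\lambda_j$. From now on $s_j$ denotes the slack at the center. The slack vectors fill
the hyperplane $\sum_js_j=-\tau$, so for some $t$,
\begin{equation}\label{eq:simplex}
\lambda_j-2d_js_j=t\ \mbox{ for all }j,\qquad\mbox{and hence}\qquad f=R^2+\sum_jd_js_j^2-t\tau.
\end{equation}
Some $s_j$ is negative, so $t>0$ and the deepest cut has $\alpha>0$.

A step on $j$ raises $s_j$. By (\ref{eq:simplex}) the other slacks all move in the same direction, and so they all fall.
Initially all slacks are negative. Thus, if $s_i>0$, inequality $i$ has been used, and $s_i$ is no larger than it was just
after its last use. At that time $s_i=\gamma_+/\nu$, so that $d_is_i^2\le f_+/\nu^2$ by (\ref{eq:facts}). If instead
$s_i\le0$, then $d_is_i^2\le\alpha^2f$, where $\alpha$ is the greatest depth.

We claim that $f\le2R^2$ throughout. This holds initially; suppose it has held so far. If $\alpha\ge1/\nu$, then $f_+\le f$
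by (\ref{eq:ratios}). Otherwise every $d_is_i^2$ is at most $2R^2/\nu^2$, and (\ref{eq:ratios}) and (\ref{eq:simplex}) give
\[
f_+\le\frac{R^2+2(n+1)R^2/\nu^2}{1-1/\nu^2}=2R^2.
\]
This proves the claim. Each step multiplies $\det H$ by at least $(\nu+1)/(\nu-1)\ge e^{2/\nu}$, and
$f_0=R^2-\tau^2/m\ge R^2/2$. The bound on the volume follows.

As long as all depths are less than $1$, we have $-s_j\le\sqrt{f/d_j}\le\sqrt f$ and $d_js_j^2\le2R^2$ for all $j$. Hence
\begin{equation}\label{eq:running}
\sqrt f\ge\tau/m\qquad\mbox{and}\qquad t\le(2m+1)R^2/\tau.
\end{equation}
Consider a step on $j$, and let $h:=1/(a_j^TH^{-1}a_j)\ge d_j$. By (\ref{eq:ratios}), $\delta\ge(e^{2/\nu}-1)h/(1-\alpha)$.
So the step multiplies $d_j$ by at least $e^{2/\nu}$, and increases $\lambda_j$ by
\[
\delta w\ge2h\gamma/\nu\ge2\sqrt{fd_j}/\nu.
\]
Suppose $j$ is used $q+2$ times. After $q+1$ uses, $\lambda_j\ge2\tau e^{q/\nu}/(m\nu)$. At the next use $s_j<0$, and so
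$\lambda_j\le t$. By (\ref{eq:running}),
\[
q\le\nu\ln\frac{\nu m(2m+1)R^2}{2\tau^2}.
\]
Summing over the $n+1$ inequalities completes the proof.
\end{proof}

Every infeasible system with normals in general position has an infeasible subsystem of $n+1$ inequalities. Hence, after
enlarging the initial ball, some rule with long steps refutes it in $O(n^{3/2}\ln R)+O(1)$ iterations, which by Corollary
\ref{co:feas} no rule with standard steps can do.

Two questions remain open. We have not found a rule as simple as the long-step method that achieves the exponent $3/2$ on all
systems. And Theorem \ref{th:coord} concerns a particular system and starting ellipsoid, so it does not determine the
asymptotic growth on the random problems of \cite{todd}. It does show that the exponents observed there cannot hold in general,
and that no method which changes one weight at a time, never weakens a bound, and does not increase the volume can guarantee a
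number of iterations linear in $n$.

\end{document}
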